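# Dynamic Pricing in the Linear Valuation Model without Support Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contextual pricing with linear valuations, binary purchase feedback and an unknown noise distribution $F_0$. Known $\widetilde{\mathcal O}(T^{2/3})$ regret guarantees assume bounded valuations and a price range that covers them. We remove both requirements. For any bounded price interval, our policy has regret $\widetilde{\mathcal O}(p_{\max}d^{1/3}T^{2/3})$ for every noise distribution, every parameter and every i.i.d. context distribution, and it has no tuning parameter. We also allow unbounded prices, assuming that demand decays at least as fast as $p^{-\gamma}$. The optimal exponent of $T$ is then $\max\{2/3,1/\gamma\}$. For $1<\gamma\le 3/2$ and $T\ge d$, the minimax regret is $d^{1-1/\gamma}T^{1/\gamma}$ up to a logarithmic factor. The policy does not estimate the valuation parameter. Its analysis uses a shape constraint on revenue that holds for every $F_0$.

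## 1 Introduction

A seller who posts prices learns about demand only through the sales that those prices generate. Each price therefore serves both to earn revenue and to collect information. When customers or products have observable features, the seller must also transfer what is learned in one context to the others.

We consider the standard semi-parametric form of this problem. The valuation at time $t$ is

$$v_t=\theta_0^\top x_t+z_t, \tag{1}$$

where $x_t\in\mathbb R^d$ is observed, while $\theta_0$ and the c.d.f. $F_0$ of $z_t$ are unknown. The seller posts $p_t$ and sees only whether $v_t\ge p_t$.

Bracale, Banerjee, Sun, Stoll and Turki (2025) combined least squares with antitonic regression. Their main theorem bounds the regret by $\widetilde{\mathcal O}(d^{\alpha/(2+\alpha)}T^{\nu(\alpha)})$, where

$$\nu(\alpha)=\max\Big\{\frac{2}{2+\alpha},\frac{2\alpha+1}{3\alpha+1}\Big\}\ge\frac34 .$$

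It assumes that $F_0$ is $\alpha$-Hölder with known $\alpha$ and known bounded support, that $\theta_0$ lies in a compact set, and that the contexts are i.i.d., bounded and well conditioned.

Other policies reach the exponent $2/3$ (see Section 1.1), and they share one step with that of Bracale et al. They estimate $\theta_0$ from uniformly random prices, for which

$$(p_{\max}-p_{\min})\,\mathbb P(v_t\ge p_t\mid x_t)=\mathbb E\big[\min\{\max\{v_t,p_{\min}\},p_{\max}\}\mid x_t\big]-p_{\min}.$$

The right side is linear in $x_t$ when all valuations lie in the price range. It is generally nonlinear under a binding price floor or cap, or under unbounded noise. In such cases $\theta_0$ need not even be identifiable. We show that this step can be avoided.

**Contribution.** We prove the following.

1. For every bounded price interval, a tuning-free policy has regret $\mathcal O(p_{\max}d^{1/3}T^{2/3}\log^{4/3}(eT))$, with an absolute constant (Theorem 4.6). Nothing is assumed about $F_0$, $\theta_0$ or the law of the i.i.d. contexts. This lowers the exponent of Bracale et al. for every $\alpha$ and removes all their continuity, boundedness and eigenvalue conditions.

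2. Suppose prices may be unbounded and $\mathbb P(v_t\ge p\mid x_t)\le (M/p)^\gamma$ with $\gamma>1$. Then the regret is $\widetilde{\mathcal O}(Md^{1-1/\beta}T^{1/\beta})$, where $\beta=\min\{\gamma,3/2\}$. In particular, the rate $T^{2/3}$ is attainable with noise of infinite variance.

3. For $1<\gamma\le3/2$ we give a lower bound that matches in $M$, $d$ and $T$, up to the logarithm (Theorem 4.8). Thus $3/2$ is the smallest tail exponent at which $T^{2/3}$ regret is possible.

### 1.1 Related Works

The uniform-price estimator appears in Fan, Guo and Yu (2021). For Lipschitz $F_0$, Tullii et al. (2024) obtain regret $\widetilde{\mathcal O}((dT)^{2/3})$. Gong, You and Zhang (2024) obtain $\widetilde{\mathcal O}(d^{1/3}T^{2/3})$ using a regression oracle with a uniform error bound. Gong et al. (2026) treat higher smoothness.

Without continuity, Xu and Wang (2022) obtain the exponent $3/4$. The closest result to ours is that of Xu and Wang (2026), who reach $2/3$ in polynomial time. Their theorem assumes bounded noise, well-conditioned contexts, and a price range that contains all valuations with a buffer.

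The exponent $2/3$ is therefore already known for bounded valuations covered by the price range, and it is optimal there (Kleinberg and Leighton, 2003). Our results concern what happens without those conditions. Heavy-tailed valuations have been studied for bilateral trade with full feedback (Zhao, 2026), where both the objective and the observations are different.

**Table 1.** Regret bounds for model (1), without logarithmic factors and scale constants.

| Method | Regret | Noise | Contexts |
|---|---|---|---|
| Bracale et al. (2025) | $d^{\alpha/(2+\alpha)}T^{\nu(\alpha)}$ | bounded, Hölder | i.i.d., bounded, well conditioned |
| Xu and Wang (2022) | $T^{3/4}+d^{1/2}T^{2/3}$ | bounded | adversarial, bounded |
| Tullii et al. (2024) | $(dT)^{2/3}$ | bounded, Lipschitz | adversarial, bounded |
| Gong, You and Zhang (2024) | $d^{1/3}T^{2/3}$ | bounded, Lipschitz | i.i.d., regression oracle |
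| Xu and Wang (2026) | $\mathrm{poly}(d)\,T^{2/3}$ | bounded | i.i.d., bounded, well conditioned |
| This work, $p_{\max}<\infty$ | $d^{1/3}T^{2/3}$ | arbitrary | any i.i.d. |
| This work, $p_{\max}=\infty$ | $d^{1-1/\beta}T^{1/\beta}$ | Assumption 2.1 | i.i.d., Assumption 2.1 |

Several of our tools come from earlier work.

- The demand forecast uses defensive forecasting (Vovk, Takemura and Shafer, 2005), with experts that may abstain (Freund et al., 1997).
- The exploration rule is a multi-scale version of inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020).
- Building a finite class from past contexts follows Lazaric and Munos (2009).
- Indexing revenue by the probability of sale (Bulow and Roberts, 1989) and arguing by increasing differences (Topkis, 1978) are classical.

The new ingredients are the counting bound of Proposition 4.4 and its combination with level-by-level forecast guarantees in Lemma 4.5.

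### 1.2 Notation

We write $A\lesssim B$ when $A\le CB$ for an absolute constant $C$, and $\widetilde{\mathcal O}$ hides logarithmic factors. The function $\log$ is the natural logarithm, $y_+=\max\{y,0\}$, and $e_1,\dots,e_d$ is the standard basis of $\mathbb R^d$.

## 2 Problem Setting

The contexts $x_t\in\mathbb R^d$ are i.i.d. with first coordinate $1$. The noises $z_t$ in (1) are i.i.d. and independent of the contexts. Prices lie in $\mathcal P=[p_{\min},p_{\max}]\cap\mathbb R$, where $0\le p_{\min}<p_{\max}\le\infty$.

> **Box 1: One round of sales**
> 1. The context $x_t$ is revealed.
> 2. The seller chooses $p_t\in\mathcal P$ using $x_t$, the past data and independent randomness.
> 3. The seller sees $y_t=\mathbf 1\{v_t\ge p_t\}$ and earns $p_ty_t$.

To allow atoms, we set $S_0(w)=\mathbb P(z_t\ge w)$. This function is non-increasing and left-continuous, and it equals $1-F_0$ when $F_0$ is continuous. Define the index, demand and revenue by

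$$u_t=\theta_0^\top x_t,\qquad S_t(p)=S_0(p-u_t),\qquad r_t(p)=pS_t(p).$$

The regret is

$$R(T)=\mathbb E\sum_{t=1}^T\Big[\sup_{p\in\mathcal P}r_t(p)-r_t(p_t)\Big].$$

We call a probability of sale $s\in(0,1]$ a *level*, and set $q(s)=\sup\{w:S_0(w)\ge s\}$. This is finite for $s<1$ and may be $-\infty$ for $s=1$. By left-continuity,

$$S_t(p)\ge s\iff p\le u_t+q(s). \tag{2}$$

**Assumption 2.1 (Demand tail).** For known $M>0$ and $\gamma>1$, almost surely $S_t(p)\le(M/p)^\gamma$ for all positive $p\in\mathcal P$.

**Remark 2.2.** If $p_{\max}<\infty$, the assumption always holds with $M=p_{\max}$ and $\gamma=3/2$. If $p_{\max}=\infty$, Markov's inequality gives it whenever $\mathbb E[(v_t)_+^\gamma\mid x_t]\le M^\gamma$. For example, it suffices that $u_t\le M/2$ and $\mathbb E(z_t)_+^\gamma\le(M/2)^\gamma$.

Since $S_t\le1$, Assumption 2.1 remains true with $\beta=\min\{\gamma,3/2\}$ in place of $\gamma$. It also gives $r_t\le M$ on $\mathcal P$.

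## 3 Proposed Algorithm

The policy posts $p_{\min}$ in round 1. It then works in episodes $\mathcal J_n=\{n+1,\dots,2n\}$ for $n=1,2,4,\dots$, so it does not need to know $T$.

Fix an episode and put $L=\log(en)$. If $n\le dL^4$, the policy posts $p_{\min}$ throughout. Otherwise it sets

$$M_n=M(n/d)^{1/\beta-2/3},\qquad m=\Big\lfloor\tfrac13\log_2\frac{n}{dL^4}\Big\rfloor,\qquad \varepsilon=2^{-m}.$$

*Within the episode, all prices, valuations and revenues are measured in units of $M_n$.* In these units, let

$$[a,b]=\mathcal P\cap[\varepsilon,(n/d)^{2/3}].$$

If this set is empty, the policy again posts $p_{\min}$ throughout.

**Price grids.** For $0\le i\le m$, let $h_i=2^{-i}$ and

$$G_i=\{ae^{kh_i}:k=0,1,\dots\}\cap[a,b].$$

These grids are nested, and we write $G=G_m$. For $p\in[a,b]$, let $\lfloor p\rfloor_i$ be the largest point of $G_i$ not exceeding $p$. Then $\lfloor p\rfloor_i\ge e^{-h_i}p$. The definitions give

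$$(dL^4/n)^{1/3}\le\varepsilon\le2(dL^4/n)^{1/3},\quad m+1\le L,\quad b/\varepsilon\le n,\quad |G_i|\le L/h_i\le n. \tag{3}$$

**Candidate parameters.** Each $\theta\in\mathbb R^d$ defines a pattern $(\mathbf 1\{\theta^\top x_t\ge p\})_{t\le n,\,p\in G}$ on the past contexts. Let $\Theta_n$ contain one parameter for each attainable pattern, chosen by a fixed measurable rule.

**Estimation of demand.** An *expert* is a pair $(\theta,s)\in\Theta_n\times\{1/n,\dots,(n-1)/n\}$. It asserts that $S_t(p)\ge s$ exactly when $\theta^\top x_t\ge p$. It bets against any forecast $\mu\in[0,1]$ that contradicts this assertion, with stake

$$\lambda_t^{\theta,s}(p,\mu)=\begin{cases}\dfrac{(s-\mu)_+}{2s},&\theta^\top x_t\ge p,\\[2mm] -\dfrac{(\mu-s)_+}{2\max\{s,\mu\}},&\theta^\top x_t<p.\end{cases}$$

Each expert has a weight $W_t^{\theta,s}$, initially $1$. For $p\in G$, let $\mu_t(p)$ be the smallest solution in $[0,1]$ of

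$$\sum_{\theta,s}W_t^{\theta,s}\lambda_t^{\theta,s}(p,\mu)=0. \tag{4}$$

A solution exists because the sum is continuous in $\mu$, non-negative at $0$ and non-positive at $1$. Set

$$\widehat S_t(p)=\min\{\mu_t(p),p^{-3/2}\},\qquad \widehat r_t(p)=p\widehat S_t(p),\qquad \widehat V_t=\max_{p\in G}\widehat r_t(p). \tag{5}$$

After observing $y_t$, update the weights by

$$W_{t+1}^{\theta,s}=W_t^{\theta,s}\Big[1+\lambda_t^{\theta,s}\big(p_t,\mu_t(p_t)\big)\big(y_t-\mu_t(p_t)\big)\Big]. \tag{6}$$

**Exploration and exploitation.** Let $A_{t,0}=G_0$. For $1\le i\le m$, let

$$B_{t,i}=\{p\in G_{i-1}:\widehat r_t(p)\ge e^{-6h_i}\widehat V_t\},\qquad A_{t,i}=\{p\in G_i:\lfloor p\rfloor_{i-1}\in B_{t,i}\}.$$

A price is thus a candidate at scale $i$ when its rounding to the previous grid looks nearly optimal. Note that $B_{t,i}\subseteq A_{t,i}$ and $|A_{t,i}|\le2|B_{t,i}|$.

> **Algorithm 1: Pricing by demand levels** (an episode with $n>dL^4$ and $[a,b]\neq\emptyset$)
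>
> **Input:** $\mathcal P$, $M$, $\gamma$. If $p_{\max}<\infty$, the default is $(M,\gamma)=(p_{\max},3/2)$.
>
> Construct the grids and $\Theta_n$, and set all weights to $1$. For each $t\in\mathcal J_n$:
> 1. Observe $x_t$ and compute (4), (5) and the sets $A_{t,i}$.
> 2. Draw $i$ uniformly from $\{0,\dots,m\}$. If $A_{t,i}\ne\emptyset$, draw $p$ uniformly from it and accept it with probability $\varepsilon/\max\{\varepsilon,\widehat V_t-\widehat r_t(p)\}$.
> 3. Post the accepted price. If there is none, post the smallest maximizer of $\widehat r_t$ on $G$.
> 4. Observe $y_t$ and apply (6).

Let $P_t$ be the conditional law of $p_t$. By construction,

$$\sum_{p\in G}P_t(p)\big(\widehat V_t-\widehat r_t(p)\big)\le\varepsilon,\qquad P_t(p)\ge\frac{\varepsilon}{L\,|A_{t,i}|\max\{\varepsilon,\widehat V_t-\widehat r_t(p)\}}\quad\text{for }p\in A_{t,i}. \tag{7}$$

### 3.1 Complexity of the policy

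The patterns are determined by an arrangement of at most $n^2$ hyperplanes in $\mathbb R^d$. Between consecutive expert levels, (4) reduces to a polynomial equation of degree at most two. An episode therefore takes $n^{\mathcal O(d)}$ real-arithmetic operations. This is polynomial for fixed $d$, but exponential in $d$.

## 4 Regret Analysis

We first bound the forecast error at each level. We then show that few levels are needed to describe nearly optimal prices. Proofs not given here are in Appendix A.

Through Lemma 4.5, we fix an episode with $n>dL^4$, impose Assumption 2.1 and use the unit $M_n$.

### 4.1 Reduction to finitely many prices and parameters

**Lemma 4.1.** Almost surely, $S_t(p)\le p^{-3/2}$ on $[a,b]$, and $r_t(p)\le\varepsilon$ on $\mathcal P\setminus[a,b]$.

From now on, assume $[a,b]\ne\emptyset$. Let

$$V(u)=\max_{p\in[a,b]}pS_0(p-u),\qquad V_t=V(u_t).$$

The maximum is attained by upper semicontinuity. Lemma 4.1 gives $V_t\le1$ and $\sup_{\mathcal P}r_t\le V_t+\varepsilon$.

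Say that $\theta$ and $\theta'$ *disagree at $x$* if $\mathbf 1\{\theta^\top x\ge p\}\ne\mathbf 1\{\theta'^\top x\ge p\}$ for some $p\in G$. Consider all pairs that disagree at none of $x_1,\dots,x_n$. Let $\kappa$ be the largest number of rounds of $\mathcal J_n$ in which such a pair disagrees. Put

$$D=8\big(\log(n|\Theta_n|)+\kappa\big)+2.$$

**Lemma 4.2.** $\mathbb ED\lesssim dL$.

This is the only step that uses the i.i.d. assumption on the contexts.

### 4.2 Estimation of demand, level by level

Write $\mathbb E_x$ for expectation given $x_1,\dots,x_{2n}$. Write $\mathbb E_t$ when we also condition on all prices and outcomes before round $t$. Under $\mathbb E_t$, the price has law $P_t$, and given the price, $y_t$ is Bernoulli with mean $S_t(p_t)$.

For $S,\mu\in[0,1]$ and a level $s$, define

$$\ell_s(S,\mu)=\frac{(s-\mu)^2}{\max\{s,\mu\}}\,\mathbf 1\{\mu<s\le S\ \text{ or }\ S<s<\mu\}.$$

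This loss is charged when the forecast and the true demand lie on opposite sides of $s$. We abbreviate

$$\ell_{t,s}=\ell_s\big(S_t(p_t),\widehat S_t(p_t)\big),\qquad \xi_t=|\widehat r_t(p_t)-r_t(p_t)|.$$

**Proposition 4.3.** For every level $s\in(0,1]$, which may depend on $x_1,\dots,x_{2n}$,

$$\mathbb E_x\sum_{t\in\mathcal J_n}\ell_{t,s}\le D.$$

Moreover, $\mathbb E_x\sum_{t\in\mathcal J_n}\xi_t^3\le4LD$.

### 4.3 A shape constraint on near-optimal levels

Let $U=\{u_t:t\in\mathcal J_n,\ V_t\ge\varepsilon\}$. For $u\in U$, count the near-optimal prices at scale $i$ by

$$N_i(u)=\#\{p\in G_i:\ pS_0(p-u)\ge e^{-13h_i}V(u)\}.$$

Rounding an optimal price down shows that $N_i(u)\ge1$.

**Proposition 4.4.** For each $0\le j\le m$, there are a partition of $U$ into blocks $U_{j,1},U_{j,2},\dots$ and levels $s_{j,1},s_{j,2},\dots$ with the following properties. They depend only on the model and the contexts.

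(a) For every $u\in U_{j,l}$, the price $\pi=\min\{b,u+q(s_{j,l})\}$ lies in $[a,b]$ and satisfies $s_{j,l}\,\pi\ge e^{-h_j}V(u)$.

(b) For every $0\le i\le j$,

$$\sum_l\max_{u\in U_{j,l}}N_i(u)\le\frac{900L}{h_j}.$$

Part (b) explains the rate. The cost of learning one block is proportional to the number of prices that compete in it. At accuracy $h$, there can be about $1/h$ blocks and about $1/h$ competing prices, and multiplying these bounds would lead to regret $T^{3/4}$. Part (b) says that the total over all blocks is only about $1/h$.

### 4.4 Regret Upper Bound

The next lemma combines the two propositions. It shows that the forecast cannot underestimate the optimal revenue for long.

**Lemma 4.5.** Let $\mathcal B=\{t\in\mathcal J_n:V_t-\widehat V_t>6\varepsilon\}$. Then

$$\mathbb E_x\sum_{t\in\mathcal B}(V_t-\widehat V_t)\lesssim\frac{L^3D}{\varepsilon^2}.$$

**Theorem 4.6.** Let Assumption 2.1 hold, and let $\beta=\min\{\gamma,3/2\}$. There is an absolute constant $C$ such that, for every $T\ge1$, the policy of Section 3 satisfies

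$$R(T)\le C\,M\,d^{1-1/\beta}\,T^{1/\beta}\log^{4/3}(eT).$$

In particular, if $p_{\max}<\infty$, the default input gives

$$R(T)\le C\,p_{\max}\,d^{1/3}\,T^{2/3}\log^{4/3}(eT)$$

for every $\theta_0\in\mathbb R^d$, every noise distribution and every law of the contexts.

*Proof.* We bound the regret of each episode. If $n\le dL^4$, the regret in the original unit is at most

$$Mn\le Md^{1-1/\beta}n^{1/\beta}L^{4/3},$$

because $0<1-1/\beta\le1/3$.

Now let $n>dL^4$ and use the unit $M_n$. If $[a,b]$ is empty, Lemma 4.1 bounds the regret by $n\varepsilon$. Otherwise,

$$\sup_{\mathcal P}r_t-r_t(p_t)\le\varepsilon+(V_t-\widehat V_t)+\big(\widehat V_t-\widehat r_t(p_t)\big)+\xi_t .$$

The second term is at most $6\varepsilon$ outside $\mathcal B$, and Lemma 4.5 controls it on $\mathcal B$. The third has expectation at most $\varepsilon$ by (7). For the fourth, use $\xi_t\le\varepsilon+\xi_t^3/\varepsilon^2$ and Proposition 4.3. By Lemma 4.2 and (3), the expected regret of the episode is therefore

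$$\lesssim n\varepsilon+\frac{L^3\,\mathbb ED}{\varepsilon^2}\lesssim n\varepsilon+\frac{dL^4}{\varepsilon^2}\lesssim d^{1/3}n^{2/3}L^{4/3}.$$

Multiplying by $M_n$ gives $\lesssim Md^{1-1/\beta}n^{1/\beta}L^{4/3}$ in the original unit.

The regret of each round is non-negative, so we may complete the last episode. The sum of $n^{1/\beta}$ over $n=2^k<T$ is geometric with ratio at least $2^{2/3}$, and so is $\lesssim T^{1/\beta}$. Round 1 adds at most $M$. The second statement follows from Remark 2.2. ∎

**Remark 4.7.** For $T\ge d$ and $\alpha\in(0,1]$,

$$d^{1/3}T^{2/3}=T(d/T)^{1/3}\le T(d/T)^{\alpha/(2+\alpha)}\le d^{\alpha/(2+\alpha)}T^{\nu(\alpha)}.$$

Up to logarithms, Theorem 4.6 therefore dominates the bound of Bracale et al. jointly in $d$ and $T$.

### 4.5 Regret Lower Bound

**Theorem 4.8.** Let $\mathcal P=[0,\infty)$, $M>0$, $\gamma\ge1$ and $T\ge d\ge1$. For every policy, there is a model (1) with i.i.d. contexts and $S_t(p)\le(M/p)^\gamma$ for all $p>0$, such that

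$$R(T)\ge\tfrac1{16}\,M\,d^{1-1/\gamma}\,T^{1/\gamma}.$$

For $1<\gamma\le3/2$, this matches Theorem 4.6 up to the logarithm. At $\gamma=1$ the regret is linear, so the requirement $\gamma>1$ is necessary.

For $\gamma>3/2$, we use the lower bound of Kleinberg and Leighton (2003): for all large $T$, every policy has regret at least $cT^{2/3}$ on some i.i.d. valuation distribution on $[0,1]$, where $c>0$ is absolute. After scaling by $M$, such an instance is a model (1) with a constant context, and it satisfies Assumption 2.1 for every $\gamma$. For fixed $d$, the minimax exponent of $T$ is therefore $\max\{2/3,1/\gamma\}$ for every $\gamma>1$.

## 5 Conclusions

With i.i.d. contexts and bounded prices, the linear valuation model alone is enough for $\widetilde{\mathcal O}(d^{1/3}T^{2/3})$ regret. With unbounded prices, the same rate holds down to the tail exponent $3/2$. At and below that exponent, we determined the minimax regret in both $d$ and $T$, up to a logarithm.

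The results have three limitations. We do not claim that the factor $d^{1/3}$ is optimal for bounded prices or for $\gamma>3/2$. The running time is exponential in $d$, so the policy is not a practical substitute for antitonic regression in high dimension. Finally, when prices are unbounded, the policy needs a valid pair $(M,\gamma)$ as input.

## Appendix A. Missing Proofs

### A.1 Proof of Lemma 4.1

In the unit $M_n$, Assumption 2.1 gives $S_t(p)\le(n/d)^{2\beta/3-1}p^{-\beta}$ for positive $p\in\mathcal P$. If $p\le(n/d)^{2/3}$, then $\beta\le3/2$ yields

$$p^{3/2}S_t(p)\le(n/d)^{2\beta/3-1}(n/d)^{1-2\beta/3}=1.$$

If $p>(n/d)^{2/3}$, then $\beta>1$ yields

$$r_t(p)\le(n/d)^{2\beta/3-1}(n/d)^{2(1-\beta)/3}=(d/n)^{1/3}\le\varepsilon.$$

If $p<\varepsilon$, then $r_t(p)\le p<\varepsilon$. ∎

### A.2 Proof of Lemma 4.2

The sets $\{(x,p):\theta^\top x\ge p\}$ are homogeneous halfspaces in $\mathbb R^{d+1}$, so their VC dimension is at most $d+1$. By the Sauer–Shelah lemma, they induce at most $(N+1)^{d+1}$ patterns on $N$ points. Since $|G|\le n$, there are at most $\Gamma=(2n^2+1)^{d+1}$ patterns on the pairs $(x_t,p)$ with $t\le2n$ and $p\in G$. In particular $|\Theta_n|\le\Gamma$, and $\log\Gamma\le4dL$.

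We bound $\kappa$ by the standard symmetrization argument. Swap $x_t$ and $x_{n+t}$ with probability $1/2$, independently for each $t\le n$. This preserves the joint law of the contexts.

Fix the contexts before swapping, and take two patterns that disagree in at least $k$ rounds. The probability that all these rounds end up in the second half is at most $2^{-k}$. A union bound gives $\mathbb P(\kappa\ge k)\le\min\{1,\Gamma^22^{-k}\}$. Summing over $k\ge1$ yields $\mathbb E\kappa\le2\log_2\Gamma+2$, and the lemma follows. ∎

### A.3 Proof of Proposition 4.3

**One round.** Write $S=S_t(p_t)$, $\mu=\mu_t(p_t)$ and $\lambda=\lambda_t^{\theta,s}(p_t,\mu)$. Then $|\lambda|\le1/2$. Suppose the expert's assertion is correct at $p_t$, meaning that $\theta^\top x_t\ge p_t$ if and only if $S\ge s$. We claim that, for $y\sim\mathrm{Bernoulli}(S)$,

$$\mathbb E\log\big(1+\lambda(y-\mu)\big)\ge\tfrac14\ell_s(S,\mu). \tag{8}$$

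Both sides vanish unless $\mu<s\le S$ or $S<s<\mu$. In these two cases, $\lambda$ has the sign of $S-\mu$, and

$$|\lambda|\max\{S,\mu\}\le\tfrac12|S-\mu|.$$

In the first case this follows from $(s-\mu)/s\le(S-\mu)/S$. In the second it follows from $\mu-s\le\mu-S$.

We also have

$$\mathbb E(y-\mu)^2=S-2S\mu+\mu^2\le\max\{S,\mu\}.$$

This is immediate for $S\ge\mu$. For $S<\mu$, the expression is affine in $S$ and is at most $\mu$ at both $S=0$ and $S=\mu$.

Since $\log(1+w)\ge w-w^2$ for $|w|\le1/2$, the left side of (8) is at least

$$|\lambda||S-\mu|-\lambda^2\max\{S,\mu\}\ge\tfrac12|\lambda||S-\mu|\ge\tfrac12|\lambda||s-\mu|=\tfrac14\ell_s(S,\mu).$$

This proves (8). If the assertion is incorrect, the logarithm is still at least $-\log2\ge\frac14\ell_s(S,\mu)-1$, because $\ell_s\le1$.

The truncation in (5) does not increase the loss. Indeed, if it is active, Lemma 4.1 gives $S\le\widehat S_t(p_t)<\mu$. The truncated forecast then has positive loss only when $S<s<\widehat S_t(p_t)$, and $w\mapsto(w-s)^2/w$ is increasing for $w\ge s$. Hence $\ell_{t,s}\le\ell_s(S,\mu)$.

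**Expert levels.** Let $s\in\{1/n,\dots,(n-1)/n\}$. By (2), the parameter $\theta_0+q(s)e_1$ makes a correct assertion for level $s$ at every context and price. Its representative $\theta\in\Theta_n$ is therefore correct on all of $G$ in all but at most $\kappa$ rounds of $\mathcal J_n$.

By (4) and (6), the weights stay positive and their sum is constant. So $W_{2n+1}^{\theta,s}\le n|\Theta_n|$. Taking logarithms and summing the one-round bounds gives

$$\mathbb E_x\sum_{t\in\mathcal J_n}\ell_{t,s}\le4\big(\log(n|\Theta_n|)+\kappa\big). \tag{9}$$

**All levels.** Let $s\in(0,1]$. Let $s^-$ be the largest element of $\{0,1/n,\dots,(n-1)/n\}$ with $s^-\le s$. Let $s^+$ be the smallest element of $\{1/n,\dots,1\}$ with $s^+\ge s$.

For a fixed forecast $w$, the map $s\mapsto(s-w)_+^2/s$, extended by $0$ at $s=0$, is $1$-Lipschitz. For $w>0$, the map $s\mapsto(w-s)_+^2/w$ is $2$-Lipschitz. We use the first map when the forecast is below $s$ and the second when it is above $s$. This gives

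$$\ell_{t,s}\le\ell_{t,s^-}+\ell_{t,s^+}+2/n,$$

where the first term is omitted if $s^-=0$ and the second is omitted if $s^+=1$. Together with (9), this proves the first claim.

**Cubic error.** Put $S=S_t(p_t)$, $w=\widehat S_t(p_t)$ and $Z=\max\{S,w\}$. Lemma 4.1 and (5) give $p_t^3Z^2\le1$. If $Z<1/n$, then $\xi_t^3\le p_t^3Z^3<1/n$.

Suppose instead that $Z\ge1/n$. For $s$ strictly between $S$ and $w$, both $\max\{s,w\}$ and $\max\{s,1/n\}$ are at most $Z$. Therefore

$$\int_0^1\frac{\ell_{t,s}}{\max\{s,1/n\}}\,ds\ge\frac{|S-w|^3}{3Z^2}\ge\frac{\xi_t^3}{3}.$$

Since $\int_0^1ds/\max\{s,1/n\}=L$, the first claim gives $\mathbb E_x\sum_t\xi_t^3\le3LD+1\le4LD$. ∎

### A.4 Proof of Proposition 4.4

We may assume $U\ne\emptyset$. Let $\psi(w)=\log\min\{w,b\}$ for $w\ge a$, and $\psi(w)=-\infty$ otherwise. Define the *deficit* of level $s$ at $u\in U$ by

$$\Delta(s,u)=\log V(u)-\log s-\psi\big(u+q(s)\big).$$

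By (2), $\Delta(s,u)\in[0,\infty]$, and

$$\Delta(s,u)\le\log\frac{V(u)}{sp}\qquad\text{whenever }p\in[a,b]\text{ and }0<s\le S_0(p-u). \tag{10}$$

In particular, the demand at an optimal price is a level with deficit zero. Choose one such level $\sigma(u)$ for each $u\in U$, and let $\Sigma$ be the finite set of these levels.

**Step 1: an exchange inequality.** For $s\le s'$ and $u\le u'$,

$$\Delta(s,u)+\Delta(s',u')\le\Delta(s',u)+\Delta(s,u'). \tag{11}$$

If $u+q(s')<a$, the right side is infinite. Otherwise all four arguments of $\psi$ lie in $[a,\infty)$, where $\psi$ is concave. Since $q(s')\le q(s)$, the numbers $u+q(s)$ and $u'+q(s')$ lie between $u+q(s')$ and $u'+q(s)$. The two pairs have the same sum, so concavity gives (11).

As a consequence, for every level $c$ and all $u\le w\le u'$ in $U$,

$$\Delta(c,w)\le\max\{\Delta(c,u),\Delta(c,u')\}. \tag{12}$$

If $c\le\sigma(w)$, apply (11) to these two levels and to $w\le u'$. This gives $\Delta(c,w)\le\Delta(c,u')$. If $\sigma(w)\le c$, apply it to $u\le w$, which gives $\Delta(c,w)\le\Delta(c,u)$.

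**Step 2: the blocks.** Put $\eta=h_j$ and $w_1=\min U$. Given $w_l$, define:

- $s_l$ as the largest level in $\Sigma$ with $\Delta(s_l,w_l)\le\eta/2$;
- $w_{l+1}$ as the smallest $u\in U$ with $u>w_l$ and $\Delta(s_l,u)>\eta$.

If there is no such $u$, set $w_{l+1}=\infty$ and stop. Let $U_{j,l}=U\cap[w_l,w_{l+1})$ and $s_{j,l}=s_l$. Then $\Delta(s_l,u)\le\eta$ on $U_{j,l}$, which is statement (a).

Suppose $w_{l+1}<\infty$, and let $\sigma=\sigma(w_{l+1})$. If $\sigma\le s_l$, then (11) would give $\Delta(s_l,w_{l+1})\le\Delta(s_l,w_l)\le\eta/2$. This contradicts the choice of $w_{l+1}$. By the maximality of $s_l$ and $s_{l+1}$, we conclude that

$$s_l<\sigma\le s_{l+1},\qquad\Delta(\sigma,w_l)>\eta/2. \tag{13}$$

**Step 3: each level is competitive in few blocks.** Fix a level $c$ and $H>0$. We claim that at most $3+4H/\eta$ blocks contain a point $u$ with $\Delta(c,u)\le H$.

Suppose there is such a block, and let $l_0\le l_1$ index the first and the last. By (12), $\Delta(c,w_l)\in[0,H]$ for all $l_0<l\le l_1$. Take consecutive indices $l,l+1$ in this range, and apply (11) at $w_l<w_{l+1}$.

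- If $s_{l+1}\le c$, use the levels $\sigma(w_{l+1})\le c$. With (13), this gives $\Delta(c,w_{l+1})\le\Delta(c,w_l)-\eta/2$.
- If $c<s_l$, use the levels $c<s_l$. Since $\Delta(s_l,w_{l+1})>\eta$ and $\Delta(s_l,w_l)\le\eta/2$, this gives $\Delta(c,w_{l+1})\ge\Delta(c,w_l)+\eta/2$.

The levels $s_l$ increase with $l$. The range $l_0<l\le l_1$ therefore splits into a run with $s_l\le c$ followed by a run with $s_l>c$. Along each run, $\Delta(c,w_l)$ moves monotonically within $[0,H]$, in steps of at least $\eta/2$. Each run thus has at most $1+2H/\eta$ indices. Adding the block $l_0$ proves the claim.

**Step 4: double counting.** Fix $i\le j$ and write $h=h_i$, so that $\eta\le h\le1$. Let

$$\mathcal C=\{e^{-kh}:k\in\mathbb Z\}\cap[e^{-14}/n,\,1].$$

Then $|\mathcal C|\le1+(14+\log n)/h\le15L/h$.

Take $u\in U$ and a price $p$ counted by $N_i(u)$. Let $c(p)$ be the largest integer power of $e^{h}$ not exceeding $e^{-13h}V(u)/p$. Then

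$$c(p)\le S_0(p-u)\le1,\qquad c(p)>e^{-14h}\frac{V(u)}{p}\ge e^{-14}\frac{\varepsilon}{b}\ge\frac{e^{-14}}{n}.$$

So $c(p)\in\mathcal C$, and (10) gives $\Delta(c(p),u)\le14h$. Ratios of prices in $G_i$ are integer powers of $e^h$, so the map $p\mapsto c(p)$ is injective. Hence

$$N_i(u)\le\#\{c\in\mathcal C:\Delta(c,u)\le14h\}.$$

Choose a maximizer of $N_i$ in each block and sum this inequality over the blocks. Step 3 with $H=14h$ gives

$$\sum_l\max_{u\in U_{j,l}}N_i(u)\le|\mathcal C|\Big(3+\frac{56h}{\eta}\Big)\le\frac{15L}{h}\cdot\frac{59h}{\eta}\le\frac{900L}{\eta}.$$

This is statement (b). ∎

### A.5 Proof of Lemma 4.5

Use the blocks of Proposition 4.4. Set $K_{j,l,0}=L$, and set $K_{j,l,i}=4\max_{u\in U_{j,l}}N_i(u)$ for $1\le i\le j$. Since $N_0\ge1$, Proposition 4.4(b) also bounds the number of blocks. Thus

$$\sum_lK_{j,l,0}\lesssim\frac{L^2}{h_j},\qquad\sum_lK_{j,l,i}\lesssim\frac{L}{h_j}\quad(1\le i\le j). \tag{14}$$

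**Two scales for each round.** Fix $t\in\mathcal B$ and write $V=V_t$ and $\widehat V=\widehat V_t$. Then $V>6\varepsilon$, so $u_t\in U$. Since $V\le1$, we have $\widehat V<(1-6\varepsilon)V\le e^{-3h_m}V$.

Let $j\in\{0,\dots,m\}$ be the smallest index with $\widehat V<e^{-3h_j}V$. Then

$$V-\widehat V\le6h_jV,\qquad\text{and hence}\qquad h_jV>\varepsilon. \tag{15}$$

The first inequality is trivial for $j=0$. For $j\ge1$, it follows from $\widehat V\ge e^{-6h_j}V$.

Let $U_{j,l}$ be the block containing $u_t$. Put $s=s_{j,l}$ and $\pi=\min\{b,u_t+q(s)\}$. Let $i$ be the smallest index with

$$\widehat r_t(\lfloor\pi\rfloor_i)<e^{-3h_i}V.$$

The index $j$ has this property, so $i\le j$. Write $h=h_i$ and $\bar p=\lfloor\pi\rfloor_i$. By (15), $hV\ge h_jV>\varepsilon$.

If $i=0$, then $\bar p\in A_{t,0}$. If $i\ge1$, the minimality of $i$ gives

$$\widehat V\ge\widehat r_t(\lfloor\pi\rfloor_{i-1})\ge e^{-6h}V\ge e^{-6h}\widehat V. \tag{16}$$

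The grids are nested, so $\lfloor\bar p\rfloor_{i-1}=\lfloor\pi\rfloor_{i-1}\in B_{t,i}$. In both cases, $\bar p\in A_{t,i}$.

**Case 1: $|A_{t,i}|>K_{j,l,i}$.** We show that many candidate prices have overestimated revenue. Since $|G_0|\le L$, we must have $i\ge1$.

Now $|B_{t,i}|\ge|A_{t,i}|/2$ and $N_i(u_t)<|A_{t,i}|/4$. So at least $|A_{t,i}|/4$ prices $p\in B_{t,i}$ satisfy $r_t(p)<e^{-13h}V$. By (16), each of them has $\widehat r_t(p)\ge e^{-6h}\widehat V\ge e^{-12h}V$. For these prices,

$$\widehat r_t(p)-r_t(p)\ge e^{-13}hV,\qquad\max\{\varepsilon,\widehat V-\widehat r_t(p)\}\le6hV.$$

It follows from (7) that

$$\mathbb E_t\xi_t^3\gtrsim\frac{\varepsilon}{LhV}(hV)^3\ge\frac{\varepsilon^2h_jV}{L}.$$

By (15),

$$V-\widehat V\lesssim\frac{L}{\varepsilon^2}\,\mathbb E_t\xi_t^3. \tag{17}$$

**Case 2: $|A_{t,i}|\le K_{j,l,i}$.** We show that posting $\bar p$ exposes an error at level $s$. By (2) and Proposition 4.4(a),

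$$S_t(\bar p)\ge s,\qquad s\bar p\ge e^{-h-h_j}V\ge e^{-2h}V.$$

Put $\delta=s\bar p-\widehat r_t(\bar p)$. The choice of $i$ gives

$$\delta\ge(e^{-2h}-e^{-3h})V\ge e^{-3}hV.$$

Also $\widehat V-\widehat r_t(\bar p)\le V-s\bar p+\delta\le2hV+\delta$, and $\varepsilon<hV$. Hence $\max\{\varepsilon,\widehat V-\widehat r_t(\bar p)\}\lesssim\delta$, and (7) yields

$$P_t(\bar p)\gtrsim\frac{\varepsilon}{LK_{j,l,i}\,\delta}.$$

Since $\widehat S_t(\bar p)<s\le S_t(\bar p)$, posting $\bar p$ incurs the loss $\ell_{t,s}=\delta^2/(s\bar p^2)$. Lemma 4.1 gives $s^2\bar p^3\le1$, so

$$\frac1{s\bar p^2}\ge s\bar p\ge e^{-2}V.$$

Combining these bounds, and using $V>\varepsilon/h_j$,

$$\mathbb E_t\ell_{t,s}\gtrsim\frac{\varepsilon\,\delta V}{LK_{j,l,i}}\gtrsim\frac{\varepsilon\,h_iV^2}{LK_{j,l,i}}\ge\frac{\varepsilon^2h_iV}{LK_{j,l,i}\,h_j}.$$

By (15),

$$V-\widehat V\lesssim\frac{L}{\varepsilon^2}\cdot\frac{h_j^2}{h_i}\,K_{j,l,i}\;\mathbb E_t\ell_{t,s_{j,l}}. \tag{18}$$

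**Summing over rounds.** All terms in (17) and (18) are non-negative. Therefore, for every $t\in\mathcal J_n$,

$$(V_t-\widehat V_t)\mathbf 1\{t\in\mathcal B\}\lesssim\frac{L}{\varepsilon^2}\Big[\mathbb E_t\xi_t^3+\sum_{j=0}^m\sum_{i=0}^j\sum_l\frac{h_j^2}{h_i}K_{j,l,i}\,\mathbb E_t\ell_{t,s_{j,l}}\Big].$$

The levels $s_{j,l}$ and the numbers $K_{j,l,i}$ are fixed once the contexts are given. Sum over $t$, take $\mathbb E_x$, and apply Proposition 4.3 and (14):

$$\mathbb E_x\sum_{t\in\mathcal B}(V_t-\widehat V_t)\lesssim\frac{LD}{\varepsilon^2}\Big[L+\sum_{j=0}^m\Big(L^2h_j+L\sum_{i=1}^j\frac{h_j}{h_i}\Big)\Big].$$

Finally, $\sum_jh_j\le2$, $\sum_{i\le j}h_j/h_i\le2$ and $m+1\le L$. The bracket is therefore $\lesssim L^2$, which proves the lemma. ∎

### A.6 Proof of Theorem 4.8

Put $\rho=d/(2T)$ and $w=M\rho^{-1/\gamma}/2$. Let $x_t$ be uniform on the $d$ vectors $e_1,\ e_1+e_2,\ \dots,\ e_1+e_d$. These vectors are linearly independent. We can therefore draw $\theta_0$ so that their $d$ indices are independent and uniform on $\{w,2w\}$.

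Let $z_t=0$ with probability $\rho$, and $z_t=-3w$ otherwise. For $p\ge0$, the demand is

$$S_t(p)=\rho\,\mathbf 1\{p\le u_t\}.$$

Since $\rho=(M/(2w))^\gamma$ and $u_t\le2w$, every model in this family satisfies the tail condition.

Let $E_t$ be the event that no round $\tau<t$ has both $x_\tau=x_t$ and $z_\tau=0$. A union bound gives $\mathbb P(E_t)\ge1-T\rho/d=1/2$.

Condition on $x_1,\dots,x_t$, on $z_1,\dots,z_{t-1}$, on the seller's randomness, and on the indices of the contexts other than $x_t$. The event $E_t$ is then determined, and $u_t$ is still uniform on $\{w,2w\}$. On $E_t$, every earlier customer with context $x_t$ had a negative valuation and bought nothing. The history, and hence $p_t$, is therefore the same for both values of $u_t$.

Averaged over these two values, any fixed price earns at most $\rho w$, while the optimal revenue is $3\rho w/2$. The regret averaged over $\theta_0$ is thus at least

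$$T\cdot\frac12\cdot\frac{\rho w}{2}=\frac{dw}{8}\ge\frac1{16}Md^{1-1/\gamma}T^{1/\gamma}.$$

Some value of $\theta_0$ has regret at least this average. ∎
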